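\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathrm{ind}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\img}{img}

\title{The Optimal Distortion of Kron Reduction for Quiver Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

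\begin{abstract}
A Schur complement of a graph Laplacian is again a graph Laplacian, but the same statement fails for sheaves. Sumray, Harrington and Nanda recovered it when the eliminated vertices are non-adjacent and the restriction maps leaving them are isometries up to scale. We measure how far their result can be extended. Allow the squared norms on edge stalks to deviate from the isometric case by a factor $\kappa=1+\varepsilon$, and ask for the least $K$ such that the Schur complement always lies within a factor $K$ of a sheaf Laplacian. For non-adjacent vertices and $\kappa\le2$, the answer is exactly $(\kappa+1)^2/4\kappa$ in every rank $d\ge2$. For arbitrary sets of vertices it is $1+\Theta(\min\{\varepsilon,d\varepsilon^2\})$, uniformly in $d\ge2$ and $\varepsilon>0$. As the rank grows it tends to $\kappa$, which is the cost of ignoring the deviation altogether. This limit persists if the reduced Laplacian may couple any fixed number of vertices at a time.
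\end{abstract}

\maketitle

\section{Introduction}

The interior nodes of a resistor network can be removed without affecting any measurement made at the other nodes, provided that suitable new resistors are installed. This procedure is called {\em Kron reduction} \cite{DB}. Its algebraic content is that the class of graph Laplacians is closed under Schur complements. It is a basic means of making a network smaller, and it would be equally useful for networks whose vertices carry vectors.

A small example shows the difficulty. Join a central vertex to three leaves by springs in the plane. Make each spring stiffer along its own axis than across it, and set the three axes at $120^\circ$ to each other. Once the centre is allowed to relax, the energy becomes a quadratic form in the positions of the leaves. However mild the anisotropy, this form is not a sum of non-negative terms that involve two leaves each (Proposition \ref{prop:star}). So no triangle of springs can replace the star.

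Hansen and Ghrist \cite{HG} showed that Kron reduction fails for cellular sheaves, using a star with singular restriction maps, and that it survives when vertex stalks have dimension at most one. In their work on quiver Laplacians, Sumray, Harrington and Nanda \cite[Theorem III(4), Proposition 6.9]{SHN} gave a positive result in all dimensions. It has two hypotheses on the set $V$ of eliminated vertices:
\begin{enumerate}
\item $V$ is {\em independent}, meaning that no edge has both ends in $V$; and
\item each $v\in V$ has a constant $\alpha_v>0$ such that $A^*A=\alpha_v\,\mathrm{id}$ for every restriction map $A$ leaving $v$.
\end{enumerate}
Under these hypotheses they realise the Schur complement as the Laplacian of a sheaf over a quiver with loops. This operation is a key step in their simplification of the feature selection problem.

\subsection*{This Paper}
The second hypothesis is an exact equality, and an arbitrarily small change of inner products can destroy it. The star above shows that exact reduction is then lost too. We therefore ask:
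\begin{quote}
{\em If the restriction maps are only close to isometries, how well can the Schur complement be approximated by a sheaf Laplacian, and does it matter whether the eliminated vertices are adjacent?}
\end{quote}
Write $S$ for the Schur complement. The {\bf distortion} is the least $K$ for which some sheaf Laplacian $L$ on the remaining vertices satisfies $S\preceq L\preceq KS$. The quiver under $L$ and its edge stalks are unrestricted. We say that a sheaf has {\bf contrast} at most $\kappa$ along $V$ if the restriction maps leaving $V$ become isometries after a change of inner products whose condition number on each edge stalk is at most $\kappa$ (Definition \ref{def:contrast}). The sheaves of \cite{SHN} have contrast $1$. A matrix-weighted graph \cite{Hansen} has contrast at most the largest condition number of its weights. Let $D_d(\kappa)$ be the supremum of the distortion over sheaves with stalks of dimension at most $d$ and contrast at most $\kappa$. Let $D_d^{\ind}(\kappa)$ be the same supremum with $V$ required to be independent.

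Sheaf Laplacians are the block version of the matrices of factor width two \cite{BCPT,HG}, and Schur complements of matrix-weighted Laplacians have been used in graph sketching \cite{CKL}. The closest earlier result besides \cite{HG,SHN} is due to Kyng, Lee, Peng, Sachdeva and Spielman \cite[Lemma B.3]{KLPSS}: block diagonal dominance is preserved by Schur complements. This essentially says that $D_d(1)=1$, so independence is not needed in the isometric case. Discarding the anisotropy and then reducing exactly gives $D_d(\kappa)\le\kappa$. We know of no earlier improvement on this bound, and of no earlier quantitative lower bound.

\subsection*{Summary of Results}
Our first result treats independent sets. Here the loss is of second order in $\kappa-1$ and does not depend on the rank.

\begin{theorem*}[I]
For every $d\ge2$,
\[
D_d^{\ind}(\kappa)=\frac{(\kappa+1)^2}{4\kappa}\quad\text{if }1\le\kappa\le2,\qquad
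\frac{(\kappa+1)^2}{4\kappa}\le D_d^{\ind}(\kappa)\le\frac{9\kappa}{16}\quad\text{if }\kappa\ge2.
\]
\end{theorem*}
\noindent This is Theorem \ref{thm:ind}. The lower bound comes from the three springs above. Our main result shows that adjacent vertices behave differently, and finds the order of the loss in both parameters.

\begin{theorem*}[II]
For every $d\ge2$ and $\varepsilon>0$,
\[
\tfrac1{480}\min\{\varepsilon,\,d\varepsilon^2\}\;\le\;D_d(1+\varepsilon)-1\;\le\;\min\{\varepsilon,\,d\varepsilon^2\}.
\]
\end{theorem*}
\noindent The two halves are Theorems \ref{thm:upper} and \ref{thm:lower}. Thus the loss can be made $o(\varepsilon)$ precisely when $d\varepsilon\to0$. In large rank, the trivial bound $\kappa$ cannot be improved at all, even by passing from quivers to hypergraphs (Theorem \ref{thm:hyper}).

\begin{theorem*}[III]
For every $\kappa\ge1$ we have $\lim_{d\to\infty}D_d(\kappa)=\kappa$. Moreover, for all $k\ge2$ and $1\le K<\kappa$ there is a matrix-weighted graph of contrast at most $\kappa$ with a Schur complement $S$ that has the following property. No sum $L$ of non-negative quadratic forms in at most $k$ vertices each satisfies $S\preceq L\preceq KS$.
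\end{theorem*}

One might hope to replace contrast by a simple bound on the singular values of the restriction maps. This works for independent sets (Example \ref{ex:contrast}). In general it fails, as we show in Proposition \ref{prop:spider}.

\begin{theorem*}[IV]
For every $\kappa>1$, the distortion is unbounded over rank two representations of trees whose edge maps satisfy $I\preceq A^*A\preceq\kappa I$.
\end{theorem*}

Several of our tools have precedents. The upper bound in Theorem II uses a duality between vertex elimination and Lipschitz extension, as in \cite{Ball,MM}. It also uses a comparison between two density matrices and their Gaussian measurements, in the spirit of \cite{BTN,MWW}. The lower bound uses a counting inequality of the type found by Gill and Massar \cite{GM} in quantum state estimation. Theorem I uses Kantorovich's inequality in the way that it is classically used to compare ordinary and generalised least squares \cite{Watson}.

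\subsection*{Outline}
Definitions are collected in \S\ref{sec:defs}. Theorems I and IV are proved in \S\ref{sec:ind}. The upper bound for arbitrary vertex sets occupies \S\ref{sec:upper}, and \S\ref{sec:lower} constructs the matching examples. In \S\ref{sec:remarks} we discuss complex scalars and what is left open. The appendix states three classical theorems that we use.

\section{Approximate Kron Reduction}\label{sec:defs}

Hilbert spaces are real and finite-dimensional until \S\ref{sec:remarks}. We identify quadratic forms with symmetric operators, and write $\preceq$ for the usual order on either.

\subsection{Sheaves and Schur Forms}
Let $Q=(s,t:Q_1\to Q_0)$ be a finite quiver, possibly with loops and parallel edges. As in \cite{SHN}, a {\em sheaf} $\cA_\bullet$ over $Q$ has a Hilbert space, called a {\em stalk}, over each vertex and each edge. Each edge $e$ also carries {\em restriction maps} $A_e:\cA_{s(e)}\to\cA_e$ and $A'_e:\cA_{t(e)}\to\cA_e$. Quiver representations are the case $A'_e=\mathrm{id}$. The {\em rank} of $\cA_\bullet$ is the largest dimension of a stalk. Its Laplacian is the operator associated to the Dirichlet energy
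\[
\cE(x)=\sum_{e\in Q_1}\|A_ex_{s(e)}-A'_ex_{t(e)}\|^2,\qquad x\in\bigoplus_{v\in Q_0}\cA_v.
\]
Fix a set $V\subset Q_0$ of vertices to eliminate, and let $R=Q_0\setminus V$ be the set of retained vertices. The {\bf Schur form} is
\[
S(z)=\min\{\cE(x) : x|_R=z\},\qquad z\in\bigoplus_{a\in R}\cA_a.
\]
It is the Schur complement of the $V$-block of the Laplacian whenever that block is invertible.

A {\bf pair form} is a sum of non-negative quadratic forms, each depending on $z_a$ for at most two vertices $a\in R$. By taking square roots of the summands, one sees that the pair forms are exactly the Dirichlet energies of sheaves with vertex set $R$ and vertex stalks $\cA_a$. They form a convex cone. This cone is closed, because we may use one summand for each set of at most two vertices, and the trace of the sum bounds every summand.

\begin{definition}
For $K\ge1$, a {\bf $K$-reduction} of $(\cA_\bullet,V)$ is a pair form $L$ with $S\preceq L\preceq KS$. The {\bf distortion} of $(\cA_\bullet,V)$ is the infimum of the $K$ for which one exists.
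\end{definition}
\noindent By compactness, the infimum is attained whenever it is finite.

\begin{remark}
The construction in \cite[Proposition 6.9]{SHN} is a $1$-reduction. Suppose the $V$-block of the Laplacian is invertible and has size $r$. Then any $K$-reduction $L$ preserves the space of sections, since $\ker L=\ker S$, and Theorem \ref{thm:interlace} gives
\[
\lambda_i(\cA_\bullet)\le\lambda_i(L)\le K\,\lambda_{i+r}(\cA_\bullet).
\]
Our lower bounds concern the approximation of $S$ itself. The eigenvalue inequalities alone are no obstruction, because a diagonal pair form can have any non-negative spectrum.
\end{remark}

\subsection{Contrast}

\begin{definition}\label{def:contrast}
The sheaf $\cA_\bullet$ has {\bf contrast at most $\kappa$} along $V$ if the stalks over $V$, and over the edges meeting $V$, admit {\em reference} inner products, with norms $|\cdot|$, such that:
\begin{enumerate}
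\item every restriction map $A$ leaving a vertex of $V$ satisfies $|Ax|=|x|$ for all $x$;
\item every edge $e$ meeting $V$ has a constant $c_e>0$ with $c_e|\xi|^2\le\|\xi\|^2\le\kappa c_e|\xi|^2$ on $\cA_e$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:contrast}
Let $V$ be independent, and suppose that $\alpha_vI\preceq A^*A\preceq\kappa\alpha_vI$ for every restriction map $A$ leaving $v\in V$. Set $|x|^2=\alpha_v\|x\|^2$ on $\cA_v$, and set $|Ax+\xi|^2=|x|^2+\|\xi\|^2$ for $\xi\perp\img A$. These norms show that the contrast is at most $\kappa$.
\end{example}

\begin{example}\label{ex:weighted}
A {\em matrix-weighted graph} has all stalks equal to $\R^d$ and $A_e=A'_e=W_e^{1/2}$, for weights $W_e\succ0$. An edge $e$ between $u$ and $v$ thus contributes $\ip{x_u-x_v,W_e(x_u-x_v)}$. Take the standard reference norm at vertices and $|\xi|=\|W_e^{-1/2}\xi\|$ on edges. Then the contrast along any $V$ is at most the largest condition number of a weight.
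\end{example}

The quantities $D_d(\kappa)$ and $D^{\ind}_d(\kappa)$ from the introduction are now precisely defined. Both are non-decreasing in $d$, and $D_d^{\ind}\le D_d$. Throughout, we write
\[
\varepsilon=\kappa-1,\qquad \delta=\frac{\kappa-1}{\kappa+1},\qquad\text{so that}\qquad\kappa=\frac{1+\delta}{1-\delta},\qquad\frac{(\kappa+1)^2}{4\kappa}=\frac1{1-\delta^2}.
\]
An {\em involution} will mean a symmetric matrix $\Gamma$ with $\Gamma^2=I$. The weight $I+\delta\Gamma$ then has condition number at most $\kappa$.

\begin{lemma}\label{lem:form}
Every $K$-reduction of a matrix-weighted graph has the form
\[
L(z)=\sum_{\{a,b\}\subset R}\ip{z_a-z_b,\,C_{ab}(z_a-z_b)},\qquad C_{ab}\succeq0.
\]
\end{lemma}
\begin{proof}
The form $S$ vanishes on constant vectors, and hence so does every summand of $L$. A non-negative form is unchanged by adding a vector on which it vanishes. So a summand in one vertex is zero, and a summand in $z_a$ and $z_b$ depends only on $z_a-z_b$.
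\end{proof}

\section{Eliminating Independent Vertices}\label{sec:ind}

We begin with the example from the introduction. For $i=1,2,3$ let $p_i=(\cos\frac{2\pi i}3,\sin\frac{2\pi i}3)$, let $q_i$ be its rotation by a right angle, and put $\Gamma_i=p_ip_i^*-q_iq_i^*$. Then
\[
\textstyle\sum_i p_i=\sum_i q_i=0,\qquad\sum_i\Gamma_i=0.
\]

\begin{proposition}\label{prop:star}
Eliminating the centre of the three-leaf star with weights $W_i=I+\delta\Gamma_i$ has distortion at least $1/(1-\delta^2)$.
\end{proposition}
\begin{proof}
Since $\sum_iW_i=3I$, the Schur form is
\[
S(z)=\sum_i\ip{z_i,W_iz_i}-\tfrac13\Big\|\sum_iW_iz_i\Big\|^2.
\]
It follows that $S(p)=3(1+\delta)$ and $S(q)=3(1-\delta)$. For a unit vector $\xi$, the vector $z^\xi=(\Gamma_i\xi)_i$ has $\sum_iW_iz^\xi_i=3\delta\xi$, and so $S(z^\xi)=3(1-\delta^2)$.

Let $L$ be a $K$-reduction, written as in Lemma \ref{lem:form}, and put $c=\sum_{i<j}\tr C_{ij}$. The vectors $p_i-p_j$ and $q_i-q_j$ are orthogonal and have length $\sqrt3$, so $L(p)+L(q)=3c$. We also have $(\Gamma_i-\Gamma_j)^2=4I-(\Gamma_i+\Gamma_j)^2=3I$. Hence $L(z^{\xi_1})+L(z^{\xi_2})=3c$ for an orthonormal basis $\xi_1,\xi_2$. Therefore
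\[
6=S(p)+S(q)\le3c\le K\big(S(z^{\xi_1})+S(z^{\xi_2})\big)=6K(1-\delta^2).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ind}
For $d\ge2$ we have $D_d^{\ind}(\kappa)\ge(\kappa+1)^2/4\kappa$, with equality if $\kappa\le2$. If $\kappa\ge2$ then $D_d^{\ind}(\kappa)\le9\kappa/16$.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{prop:star}. For the upper bounds, let $V$ be independent. Then $S$ is the energy of the edges inside $R$, which is a pair form, plus one term for each non-isolated $v\in V$. We approximate these terms separately.

Give $\cA_v$ its reference inner product. Let $A_1,\dots,A_k$ be the restriction maps leaving $v$, and define $W_i$ by $\ip{x,W_ix}=\|A_ix\|^2$. Then $c_iI\preceq W_i\preceq\kappa c_iI$ for some $c_i>0$. The $i$-th edge has energy $\|A_ix_v-b_i\|^2$, where $b_i$ is a linear function of the value at one retained vertex. Write $b_i=A_iu_i+b_i'$ with $b_i'\perp\img A_i$ in the given inner product. The term belonging to $v$ is then $\sum_i\|b'_i\|^2+S_W(u)$, where
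\[
S_W(u)=\min_x\sum_i\ip{u_i-x,W_i(u_i-x)}.
\]
So it suffices to approximate $S_W$ by a pair form in $u_1,\dots,u_k$. After scaling we may assume that $\sum_ic_i=1$.

Suppose $\kappa\le2$. Put $\bar u=\sum_ic_iu_i$ and
\[
L_W(u)=\sum_i\ip{u_i-\bar u,W_i(u_i-\bar u)}\ \ge\ S_W(u).
\]
The operator $L_W$ annihilates constant vectors, and for $i\neq j$ its $(i,j)$ block is $-C_{ij}$, where
\[
C_{ij}=c_jW_i+c_iW_j-c_ic_j\sum_lW_l\ \succeq\ (2-\kappa)c_ic_jI\ \succeq\ 0.
\]
Hence $L_W(u)=\sum_{i<j}\ip{u_i-u_j,C_{ij}(u_i-u_j)}$ is a pair form.

To bound it from above, use the inner product $(u,u')=\sum_ic_i\ip{u_i,u'_i}$ and the operator $\widehat W=\bigoplus_iW_i/c_i$, whose spectrum lies in $[1,\kappa]$. The vector $w=(u_i-\bar u)_i$ is orthogonal to the constant vectors. So for every constant vector $x$,
\[
(w,w)^2=(w,u-x)^2\le(w,\widehat W^{-1}w)\,\big(u-x,\widehat W(u-x)\big).
\]
Minimising over $x$ and applying Theorem \ref{thm:kant} gives, for $w\ne0$,
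\[
S_W(u)\ge\frac{(w,w)^2}{(w,\widehat W^{-1}w)}\ge\frac{4\kappa}{(\kappa+1)^2}(w,\widehat Ww)=\frac{4\kappa}{(\kappa+1)^2}L_W(u).
\]

Now suppose $\kappa\ge2$. Obtain $W_i'$ from $W_i$ by lowering each eigenvalue above $2c_i$ to $2c_i$. Then $W'_i\preceq W_i\preceq\frac\kappa2W'_i$, so $S_{W'}\preceq S_W\preceq\frac\kappa2S_{W'}$. By the previous case, $L_{W'}$ is a pair form lying between $S_{W'}$ and $\frac98S_{W'}$. Hence $\frac\kappa2L_{W'}$ lies between $S_W$ and $\frac{9\kappa}{16}S_W$.
\end{proof}

When eliminated vertices are adjacent, small failures of isometry can accumulate along paths. This is why Definition \ref{def:contrast} asks for one consistent family of reference inner products.

\begin{proposition}\label{prop:spider}
Let $\kappa>1$, and let $Q$ consist of three directed paths of length $\ell$ leaving a common centre. Place $\R^2$ at every vertex, and place $T_i=\sqrt\kappa\,p_ip_i^*+q_iq_i^*$ on every edge of the $i$-th path. Then eliminating all vertices except the three leaves has distortion at least $\ell(\kappa-1)/4$.
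\end{proposition}
\begin{proof}
Let $x_0,\dots,x_\ell$ be the values along the $i$-th path, starting at the centre, and put $u_j=T_i^{-j}x_j$. The energy of this path is $\sum_{j=1}^\ell\|T_i^j(u_{j-1}-u_j)\|^2$. Apply the series law for resistors in the directions $p_i$ and $q_i$. The minimum over the interior values is $\ip{u_0-u_\ell,W_i(u_0-u_\ell)}$, where
\[
W_i=w\,p_ip_i^*+\ell^{-1}q_iq_i^*,\qquad w=\Big(\sum_{j=1}^\ell\kappa^{-j}\Big)^{-1}\ge\max\{\kappa-1,\ \ell^{-1}\}.
\]
Invertible changes of coordinates at the leaves preserve pair forms. Up to such a change and an overall scale, $S$ is therefore the Schur form of Proposition \ref{prop:star} with contrast $\kappa'=\ell w$. Its distortion is at least $(\kappa'+1)^2/4\kappa'\ge\kappa'/4\ge\ell(\kappa-1)/4$.
\end{proof}

\section{Eliminating Arbitrary Vertices}\label{sec:upper}

We now bound $D_d(\kappa)$ from above. If no good reduction exists, duality produces two configurations on $R$ such that the second is a contraction of the first but has much more energy. We extend the contraction to a nonlinear map, average it against Gaussian vectors, and so obtain a cheap extension of the second configuration to $V$.

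A {\em configuration} on a set of vertices is a family $y$ of linear maps $y_a:\R^n\to\cA_a$. We write $S(y)$ or $\cE(y)$ for the sum of the energies of its $n$ columns. In particular $S(y)=\tr(Syy^*)$.

\begin{lemma}\label{lem:dual}
If $(\cA_\bullet,V)$ has no $K$-reduction, then there are configurations $y,z$ on $R$ with $S(z)>K\,S(y)$ and
\begin{equation}\label{eq:contract}
\|z_a^*h-z_b^*h'\|\le\|y_a^*h-y_b^*h'\|
\end{equation}
for all $a,b\in R$, not necessarily distinct, and all $h\in\cA_a$, $h'\in\cA_b$.
\end{lemma}
\begin{proof}
The compact convex set $\{X:S\preceq X\preceq KS\}$ is disjoint from the closed cone of pair forms. So there is a symmetric $T$ with $\tr(TL)\ge0$ for every pair form $L$, and $\tr(TX)<0$ whenever $S\preceq X\preceq KS$. For $\eta\ge0$ put $S_\eta=S+\eta I$, and split
\[
S_\eta^{1/2}TS_\eta^{1/2}=T_\eta^+-T_\eta^-
\]
into positive and negative parts. Let $\Pi$ be the orthogonal projection onto $\img T_0^+$. The choice $X=S^{1/2}(I+(K-1)\Pi)S^{1/2}$ gives $K\tr T_0^+<\tr T_0^-$. By continuity, $K\tr T_\eta^+<\tr T_\eta^-$ for some $\eta>0$.

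Identify $\bigoplus_{a\in R}\cA_a$ with $\R^n$, and set $y=S_\eta^{-1/2}(T_\eta^+)^{1/2}$ and $z=S_\eta^{-1/2}(T_\eta^-)^{1/2}$. Then $yy^*-zz^*=T$. Pairing $T$ with the pair form $x\mapsto(\ip{h,x_a}-\ip{h',x_b})^2$ gives \eqref{eq:contract}. Pairing it with the identity gives $\tr yy^*\ge\tr zz^*$. Finally, the inequality $K\tr T_\eta^+<\tr T_\eta^-$ reads
\[
K\,S(y)+K\eta\tr yy^*<S(z)+\eta\tr zz^*,
\]
and so $K\,S(y)<S(z)$.
\end{proof}

The next lemma will be applied to one edge at a time. Put
\[
K_d(\varepsilon)=\min\Big\{1+\varepsilon,\ \exp\Big(\frac{(d+4)\varepsilon^2}8\Big)\Big\}.
\]

\begin{lemma}\label{lem:gauss}
Let $g$ be a standard Gaussian vector in $\R^m$ with $m\le d$, and let $I\preceq W\preceq(1+\varepsilon)I$. Suppose that $Y:\R^n\to\R^m$ is linear, and that $f:\R^m\to\R^n$ is continuous with $\|f(\xi)\|\le\|Y^*\xi\|$ for all $\xi$. Then $Z=\E[g\,f(g)^*]$ satisfies
\[
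\tr(Z^*WZ)\le K_d(\varepsilon)\,\tr(Y^*WY).
\]
\end{lemma}
\begin{proof}
We may assume $Z\ne0$, so that $Y\ne0$. Put $J=WZ$, and define
\[
\rho=\frac{YY^*}{\tr YY^*},\qquad\sigma=\frac{JJ^*}{\tr JJ^*},\qquad a=\ip{g,\rho g}^{1/2},\qquad b=\ip{g,\sigma g}^{1/2}.
\]
Let $h\ge0$ be given by $h^2=\E(a-b)^2$. As $\E a^2=\E b^2=1$, we have $\E[ab]=1-h^2/2\le e^{-h^2/2}$. Hence
\[
\tr(Z^*WZ)=\E\ip{J^*g,f(g)}\le\E\big[\|J^*g\|\,\|Y^*g\|\big]\le e^{-h^2/2}(\tr JJ^*)^{1/2}(\tr YY^*)^{1/2}.
\]
Square this inequality, and substitute
\[
\tr JJ^*=\frac{\tr(Z^*WZ)}{\tr(\sigma W^{-1})},\qquad\tr YY^*=\frac{\tr(Y^*WY)}{\tr(\rho W)}.
\]
Jensen's inequality gives $\tr(\sigma W^{-1})\ge1/\tr(\sigma W)$. Let $t\le2$ be the trace norm of $\sigma-\rho$. The positive part of $\sigma-\rho$ has trace $t/2$, so $\tr((\sigma-\rho)W)=\tr((\sigma-\rho)(W-I))\le\varepsilon t/2$. Since $\tr(\rho W)\ge1$, we obtain
\begin{equation}\label{eq:ratio}
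\frac{\tr(Z^*WZ)}{\tr(Y^*WY)}\le e^{-h^2}\,\frac{\tr(\sigma W)}{\tr(\rho W)}\le e^{-h^2}\Big(1+\frac{\varepsilon t}2\Big).
\end{equation}
The right side is at most $1+\varepsilon$.

For the other bound we compare $t$ with $h$. Choose an involution $\Gamma$ with $\tr(\Gamma(\sigma-\rho))=t$, and put $q=\ip{g,\Gamma g}-\tr\Gamma$. For every symmetric $X$,
\[
\E[q\ip{g,Xg}]=2\tr(\Gamma X),\qquad\E[q^2\ip{g,Xg}]=(2m+8)\tr X.
\]
To check these identities, diagonalise $\Gamma$, so that $q=\sum_i\pm(g_i^2-1)$. Off-diagonal entries of $X$ contribute nothing by symmetry. For the diagonal entries use $\E[(g_i^2-1)g_i^2]=\E(g_i^2-1)^2=2$ and $\E[(g_i^2-1)^2g_i^2]=10$. Now the Cauchy--Schwarz inequality gives
\[
2t=\E[q(b-a)(b+a)]\le h\big(\|qa\|_{L^2}+\|qb\|_{L^2}\big)=2h\sqrt{2m+8}.
\]
So the right side of \eqref{eq:ratio} is at most $\exp\big(-h^2+\tfrac12\varepsilon h\sqrt{2d+8}\big)$. Maximising over $h$ gives $\exp((d+4)\varepsilon^2/8)$.
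\end{proof}

\begin{theorem}\label{thm:upper}
We have $D_d(1+\varepsilon)\le K_d(\varepsilon)$. In particular, $D_d(1+\varepsilon)-1\le\min\{\varepsilon,d\varepsilon^2\}$ for $d\ge2$.
\end{theorem}
\begin{proof}
Let $\cA_\bullet$ have rank at most $d$ and contrast at most $1+\varepsilon$ along $V$. Put $K=K_d(\varepsilon)$, suppose that there is no $K$-reduction, and take $y,z$ from Lemma \ref{lem:dual}. By \eqref{eq:contract}, the rule $y_a^*h\mapsto z_a^*h$ is a well-defined $1$-Lipschitz map on $\bigcup_{a\in R}\img y_a^*\subset\R^n$. Theorem \ref{thm:kirsz} extends it to a $1$-Lipschitz map $\Phi:\R^n\to\R^n$.

On the stalks that carry reference inner products, we now use those to define adjoints and standard Gaussian vectors. Extend each column of $y$ to $V$ with least energy, so that $\cE(y)=S(y)$. Extend $z$ to $V$ by
\[
z_v=\E\big[g_v\,\Phi(y_v^*g_v)^*\big],
\]
where $g_v$ is a standard Gaussian vector in $\cA_v$.

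Let $e$ be an edge meeting $V$, and let $g$ be a standard Gaussian vector in $\cA_e$. If $u$ is either end of $e$ and $A$ is the corresponding restriction map, we claim that
\begin{equation}\label{eq:push}
Az_u=\E\big[g\,\Phi(y_u^*A^*g)^*\big].
\end{equation}
If $u\in R$, then $\Phi(y_u^*A^*g)=z_u^*A^*g$, and the claim follows from $\E[gg^*]=I$. If $u\in V$, then $A$ is an isometry. So $A^*g$ is a standard Gaussian vector in $\cA_u$, and $g-AA^*g$ is centred and independent of it. We may therefore replace the first $g$ in \eqref{eq:push} by $A(A^*g)$, and the claim follows from the definition of $z_u$.

Put $Y_e=A_ey_{s(e)}-A'_ey_{t(e)}$, and define $Z_e$ from $z$ in the same way. By \eqref{eq:push} we have $Z_e=\E[g\,f(g)^*]$, where
\[
f(\xi)=\Phi\big((A_ey_{s(e)})^*\xi\big)-\Phi\big((A'_ey_{t(e)})^*\xi\big),\qquad\text{so that}\qquad\|f(\xi)\|\le\|Y_e^*\xi\|.
\]
In the reference inner product, the given squared norm on $\cA_e$ is $c_e\ip{\xi,W\xi}$ with $I\preceq W\preceq(1+\varepsilon)I$. Lemma \ref{lem:gauss} now shows that the energy of $z$ on $e$ is at most $K$ times that of $y$.

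If $e$ has both ends in $R$, then \eqref{eq:contract} gives $\|Z_e^*\xi\|\le\|Y_e^*\xi\|$ for all $\xi\in\cA_e$. So the energy of $z$ on $e$ is at most that of $y$. Summing over all edges yields
\[
S(z)\le\cE(z)\le K\,\cE(y)=K\,S(y),
\]
which is a contradiction.

For the last assertion, only the case $d\varepsilon<1$ needs checking. There $x=(d+4)\varepsilon^2/8$ satisfies $x\le3d\varepsilon^2/8<1$, so $e^x-1\le2x\le d\varepsilon^2$.
\end{proof}

\section{Lower Bounds from Hypercubes}\label{sec:lower}

\subsection{The Construction}
Fix a number $M>0$ and $d\times d$ weights $W_1,\dots,W_N\succ0$. Let $V$ be the vertex set of the hypercube $\Omega=\{\pm1\}^N$, and give each edge in direction $i$ the weight $W_i/2$. To each vertex of the cube attach one leaf, by an edge of weight $MI$. The leaves are the retained vertices, and we index them by $\Omega$ too.

For $A\subset\{1,\dots,N\}$ write $\omega^A=\prod_{i\in A}\omega_i$. The functions $\chi_A(\omega)=2^{-N/2}\omega^A$ form an orthonormal basis of $\R^\Omega$. The Laplacian of the cube sends $\chi_A\otimes\xi$ to $\chi_A\otimes W_A\xi$, where $W_A=\sum_{i\in A}W_i$. Minimising in each Fourier mode and each eigenspace of $W_A$ separately gives
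\[
S\Big(\sum_A\chi_A\otimes\xi_A\Big)=\sum_A\ip{\xi_A,F(W_A)\xi_A},\qquad F(\lambda)=\frac{M\lambda}{M+\lambda}.
\]
Let $L$ be any form with $S\preceq L\preceq KS$, and define symmetric matrices $\Lambda_A$ by $\ip{\xi,\Lambda_A\xi}=L(\chi_A\otimes\xi)$. Then
\begin{equation}\label{eq:symbol}
F(W_A)\preceq\Lambda_A\preceq K\,F(W_A)\preceq KM\,I.
\end{equation}
Write $\tau=\frac1d\tr$ for the normalised trace. Suppose that $W_i=I+\delta\Gamma$ for a traceless involution $\Gamma$. Apply the lower bound in \eqref{eq:symbol} on the $+1$ eigenspace of $\Gamma$, and the upper bound on its $-1$ eigenspace. This gives
\begin{equation}\label{eq:signal}
\tau(\Gamma\Lambda_{\{i\}})\ge G/2,\qquad\text{where}\quad G=F(1+\delta)-K\,F(1-\delta).
\end{equation}
So a good approximation $L$ must correlate with the weight in every direction. We will show that it cannot do so for many non-commuting weights at once. Our involutions are built from
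\[
X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]

\subsection{Large Rank}
For $d=2^N$ and $1\le i\le N$, the matrices
\begin{equation}\label{eq:clifford}
\Gamma_i=Z^{\otimes(i-1)}\otimes X\otimes I^{\otimes(N-i)}
\end{equation}
are traceless involutions which anticommute in pairs. Hence $(\sum_i\pm\Gamma_i)^2=NI$ for every choice of signs.

\begin{theorem}\label{thm:hyper}
Let $k\ge2$ and $1\le K<\kappa$. For suitable $M$ and $N$, the hypercube with weights $W_i=I+\delta\Gamma_i$ from \eqref{eq:clifford} has the following property. No sum $L$ of non-negative forms in at most $k$ retained vertices each satisfies $S\preceq L\preceq KS$. Consequently $\lim_{d\to\infty}D_d(\kappa)=\kappa$.
\end{theorem}
\begin{proof}
As $M\to\infty$, the number $G$ tends to $(1+\delta)-K(1-\delta)>0$. Fix $M$ so that $G>0$, and suppose that $L$ exists. Consider the operator
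\[
T=\sum_{i=1}^N\chi_{\{i\}}\chi_{\{i\}}^*\otimes\Gamma_i.
\]
By \eqref{eq:signal}, we have $\tr(TL)=\sum_i\tr(\Gamma_i\Lambda_{\{i\}})\ge NdG/2$.

The $(a,b)$ block of $T$ is $2^{-N}\sum_ia_ib_i\Gamma_i$, which has norm $2^{-N}\sqrt N$. So every principal submatrix of $T$ on at most $k$ vertices has norm at most $k2^{-N}\sqrt N$. Apply this to each summand of $L$, and use \eqref{eq:symbol}:
\[
\tr(TL)\le k2^{-N}\sqrt N\,\tr L=k2^{-N}\sqrt N\sum_A\tr\Lambda_A\le k\sqrt N\,dKM.
\]
Thus $G\le2kKM/\sqrt N$, which is false for large $N$. The limit follows from the case $k=2$ and the bound $D_d(\kappa)\le\kappa$ of Theorem \ref{thm:upper}.
\end{proof}

\subsection{Fixed Rank}
The preceding example has exponentially large rank. To find the right dependence on $d$, we use a whole basis of involutions and repeat each of them in many directions of the cube.

\begin{lemma}\label{lem:pauli}
If $d\ge2$ is a power of two, there is a finite set $\cP$ of traceless $d\times d$ involutions such that, for $\Gamma$ uniformly distributed in $\cP$ and every $C\succeq0$,
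\[
\E_\Gamma\,\tau(\Gamma C)^2\le\frac2{d+2}\,\tau(C)^2.
\]
\end{lemma}
\begin{proof}
The $d\times d$ tensor products of $I,X,Z,XZ$ are orthogonal matrices, and each is either symmetric or antisymmetric. They form an orthonormal basis for the inner product $\tau(P^*P')$. The symmetric ones therefore form an orthonormal basis of the symmetric matrices. Let $\cP$ consist of these, with the identity removed, so that $|\cP|=(d-1)(d+2)/2$. Since $\tr C^2\le(\tr C)^2$, we have
\[
\sum_{\Gamma\in\cP}\tau(\Gamma C)^2=\tau(C^2)-\tau(C)^2\le(d-1)\,\tau(C)^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
For all $d\ge2$ and $\varepsilon>0$, we have $D_d(1+\varepsilon)-1\ge\frac1{480}\min\{\varepsilon,d\varepsilon^2\}$.
\end{theorem}
\begin{proof}
Put $K=D_d(1+\varepsilon)$, which is finite by Theorem \ref{thm:upper}, and put $\eta=K-1$. Proposition \ref{prop:star} gives
\begin{equation}\label{eq:base}
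\eta\ge\frac{\varepsilon^2}{4(1+\varepsilon)}=\frac{\delta^2}{1-\delta^2}\ge\delta^2.
\end{equation}
If $\varepsilon\ge1$, this gives $\eta\ge\varepsilon/8$ and we are done. So assume $\varepsilon\le1$, which implies $\varepsilon/3\le\delta\le1/3$. Assume also, for now, that $d$ is a power of two.

Take $M=1$. Index the directions of the cube by triples $(\Gamma,\pm,j)$ with $\Gamma\in\cP$ and $1\le j\le n$, and set $W_{(\Gamma,\pm,j)}=I\pm\delta\Gamma$. This graph has a $K$-reduction $L$, which we write as in Lemma \ref{lem:form}. For $x\in\Omega$ put $C_x=2^{1-N}\sum C_{ab}\succeq0$, where the sum runs over the pairs $\{a,b\}$ of distinct leaves whose coordinatewise product is $x$. Since $(a^A-b^A)^2=2(1-x^A)$ for such pairs,
\begin{equation}\label{eq:levy}
\Lambda_A=\sum_{x\in\Omega}(1-x^A)\,C_x.
\end{equation}
The average of $x^A$ over all $A$ is zero unless $x=(1,\dots,1)$, in which case $C_x=0$. So averaging \eqref{eq:levy} over $A$ and using \eqref{eq:symbol} gives
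\begin{equation}\label{eq:mass}
\sum_x\tau(C_x)\le K.
\end{equation}

For $\Gamma\in\cP$, abbreviate $x_{(\Gamma,\pm,j)}$ to $x_j^\pm$, and define
\[
f_\Gamma(x)=\frac1n\sum_{j=1}^n(x_j^--x_j^+).
\]
We estimate its first two moments. By \eqref{eq:levy}, the sum $\sum_xf_\Gamma(x)C_x$ is the average over $j$ of $\Lambda_{\{(\Gamma,+,j)\}}-\Lambda_{\{(\Gamma,-,j)\}}$. Applying \eqref{eq:signal} to both $\Gamma$ and $-\Gamma$ yields
\begin{equation}\label{eq:first}
\sum_xf_\Gamma(x)\,\tau(\Gamma C_x)\ge G.
\end{equation}
For the second moment, expand
\[
f_\Gamma(x)^2=\frac1{n^2}\sum_{j,l}\Big[2(1-x_j^+x_l^-)-(1-x_j^+x_l^+)-(1-x_j^-x_l^-)\Big].
\]
The first term corresponds in \eqref{eq:levy} to a two-element set $A$ with $W_A=2I$. The other two vanish when $j=l$. When $j\ne l$, they correspond to two-element sets with $W_A=2I\pm2\delta\Gamma$. So \eqref{eq:symbol} gives
\begin{equation}\label{eq:second}
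\sum_xf_\Gamma(x)^2\,\tau(C_x)\le H_n:=2KF(2)-\Big(1-\frac1n\Big)\big(F(2+2\delta)+F(2-2\delta)\big).
\end{equation}

Now average \eqref{eq:first} over $\Gamma$ and apply the Cauchy--Schwarz inequality, omitting those $x$ with $C_x=0$. Using \eqref{eq:second}, Lemma \ref{lem:pauli} and \eqref{eq:mass}, we find that
\begin{equation}\label{eq:cs}
\max\{G,0\}^2\le\Big(\E_\Gamma\sum_xf_\Gamma(x)^2\tau(C_x)\Big)\Big(\sum_x\frac{\E_\Gamma\,\tau(\Gamma C_x)^2}{\tau(C_x)}\Big)\le\frac{2KH_n}{d+2}.
\end{equation}
This holds for every $n$, with the same $K$. Since $F(\lambda)=\lambda/(1+\lambda)$, we have
\[
G=\frac{2\delta}{4-\delta^2}-\eta F(1-\delta)\ge\frac{\delta-\eta}2,\qquad
\lim_{n\to\infty}H_n=\frac{4\eta}3+\frac{8\delta^2}{3(9-4\delta^2)}\le\frac{4\eta+\delta^2}3\le\frac{5\eta}3,
\]
where the last step uses \eqref{eq:base}.

Suppose that $\eta\le\delta/4$. Then $G\ge3\delta/8$ and $K\le9/8$, so letting $n\to\infty$ in \eqref{eq:cs} gives
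\[
\frac{9\delta^2}{64}\le\frac{15\eta}{4(d+2)}.
\]
In every case, therefore, $\eta\ge\min\{\delta/4,\ 3d\delta^2/80\}$.

For general $d$, apply this to the largest power of two not exceeding $d$, which is greater than $d/2$. As $\delta\ge\varepsilon/3$, we conclude that $\eta\ge\min\{\varepsilon/12,\ d\varepsilon^2/480\}$.
\end{proof}

\section{Further Remarks}\label{sec:remarks}

\subsection{Complex Scalars}
A complex sheaf of rank $d$ is a real sheaf of rank $2d$, and its Schur form satisfies $S(iz)=S(z)$. If $L$ is a real $K$-reduction, then $\frac12(L(z)+L(iz))$ is a Hermitian one. Conversely, a Hermitian $K$-reduction of the complexification of a real sheaf restricts to a real $K$-reduction, and likewise for forms in $k$ vertices. Hence Theorems I, III and IV hold unchanged over $\mathbb C$. Theorem II holds with $2d$ in place of $d$ in the upper bound.

\subsection{Independent Sets with Large Contrast}
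Some restriction on $\kappa$ is necessary for the exact formula in Theorem I. The bound below exceeds $(\kappa+1)^2/4\kappa$ when $\kappa>3+2\sqrt2$.

\begin{proposition}
We have $\sup_dD_d^{\ind}(\kappa)\ge(1-1/\sqrt2)(\kappa+1)$.
\end{proposition}
\begin{proof}
Take the star with $N$ leaves and weights $W_i=I+\delta\Gamma_i$ from \eqref{eq:clifford}. Write a $K$-reduction $L$ as in Lemma \ref{lem:form}, and put $c=\sum_{i<j}\tau(C_{ij})$.

First average the inequality $L\preceq KS$ over the vectors $(\Gamma_i\xi)_i$, with $\xi$ ranging over an orthonormal basis. Bound $S$ from above by placing $\delta\xi$ at the centre. Since $(\Gamma_i-\Gamma_j)^2=2I$ and $(\Gamma_i-\delta I)^2W_i=(1-\delta^2)(I-\delta\Gamma_i)$, we get $2c\le KN(1-\delta^2)$.

Next put $P_i=(I+\Gamma_i)/2$. The $i$-th diagonal block of $S$ is
\[
W_i-W_i\Big(\sum_lW_l\Big)^{-1}W_i\ \succeq\ W_i-\frac4{N(1-\delta)}I,
\]
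and that of $L$ is $\sum_{j\ne i}C_{ij}$. Pair these blocks with $P_i$ and sum over $i$. As $\|P_i+P_j\|=1+1/\sqrt2$, the inequality $S\preceq L$ gives
\[
\frac{N(1+\delta)}2-\frac2{1-\delta}\le\sum_{i<j}\tau\big((P_i+P_j)C_{ij}\big)\le\Big(1+\frac1{\sqrt2}\Big)c.
\]
Combining the two estimates and letting $N\to\infty$ gives the lower bound $(2-\sqrt2)/(1-\delta)$, which equals the stated one.
\end{proof}

We have not determined $D_d^{\ind}(\kappa)$ exactly for $\kappa>2$, nor the best constants in Theorem II. The hypercubes of \S\ref{sec:lower} also have very many vertices, and we do not know how small such examples can be.

\appendix
\section{Three Classical Theorems}

\begin{theorem}[Kantorovich, see \cite{HJ}]\label{thm:kant}
If $W$ is symmetric with spectrum in $[1,\kappa]$, then for every vector $w$,
\[
\ip{w,Ww}\ip{w,W^{-1}w}\le\frac{(\kappa+1)^2}{4\kappa}\ip{w,w}^2.
\]
\end{theorem}

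\begin{theorem}[Kirszbraun \cite{Kirszbraun}]\label{thm:kirsz}
Every $1$-Lipschitz map from a subset of Euclidean space $\R^n$ to $\R^n$ extends to a $1$-Lipschitz map $\R^n\to\R^n$.
\end{theorem}

\begin{theorem}[Smith \cite{Smith}]\label{thm:interlace}
Let $H$ be a positive semidefinite $n\times n$ matrix with an invertible $r\times r$ principal block, and let $S$ be the Schur complement of that block. With eigenvalues listed in increasing order, $\lambda_i(H)\le\lambda_i(S)\le\lambda_{i+r}(H)$ for $1\le i\le n-r$.
\end{theorem}

\end{document}
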